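# Exponential sensitivity to the local models in credal networks under epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bock and de Cooman describe the joint model of a credal network under epistemic irrelevance by linear constraints that remain valid when probabilities are zero. We determine how far this model can move when the local credal sets are perturbed by $\varepsilon$. For the strong extension of a network with $n$ nodes, the change is at most $n\varepsilon$. For the irrelevant natural extension, we construct forests of binary variables, with local probabilities bounded away from zero, in which a perturbation of size $2^{-\Omega(n)}$ raises an upper probability from almost zero to almost one. The constants involved are very large, but the order of the exponent is optimal: for binary networks whose local models come from a fixed finite collection, the change is at most $2^{O(n)}\varepsilon$, with zero probabilities allowed. Beyond binary variables, even continuity can fail. We characterise the credal sets at which the independent natural extension with every other credal set is continuous.

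**Keywords.** Credal networks, epistemic irrelevance, irrelevant natural extension, independent natural extension, sensitivity, probability zero.

## 1 Introduction

Credal networks replace the local probabilities of a Bayesian network by sets of probabilities, mainly because exact numbers are hard to obtain. The boundaries of these sets are not known exactly either. One would therefore like a small change in the local models to have a small effect on the joint model.

Credal networks under epistemic irrelevance go back to Cozman [3], who required positive lower probabilities. De Bock and de Cooman removed that requirement in Ref. [5]. They characterise the joint model, the *irrelevant natural extension*, by linear constraints, and they point to the exponential number of these constraints as the obstacle to computing with it. Later work has produced recursive algorithms [4] and hardness results [12]. We exhibit a different obstacle, which no algorithm can remove: the model itself is exponentially ill-conditioned. In the worst case, the local probabilities of a binary network with $n$ nodes must be known to $\Omega(n)$ binary digits before an unconditional upper probability is determined to any useful accuracy. For the strong extension, $O(\log n)$ digits suffice.

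Perturbation bounds are available for the strong extension [12, Lemma 1] and for imprecise Markov chains [14]. For finitely generated models, Hoffman's error bound [7] applies to the constraints of Ref. [5], but it does not say how its constant grows with the network. The closest work that we know of concerns no-signalling correlations, which obey constraints of the same form as the roots in our example. Approximate correlations of this kind can be repaired at constant relative cost for two parties [9]. For more parties, Ref. [10, Lemma 3] relies on an unevaluated sensitivity constant of a linear program, and Refs. [2, 8] give repair procedures for related notions, with losses that are at least exponential in the number of queries or parties. All of these are upper bounds. We know of no earlier exponential lower bound in which the state spaces have a fixed size.

Section 2 recalls the irrelevant natural extension and Section 3 explains how we measure perturbations. Section 4 presents the lower bound and Section 5 the matching upper bound. In Section 6, we turn to two unconnected variables and find out exactly when continuity in the first marginal holds; upper probability zero is one of two causes of failure. The proofs are gathered in the Appendix.

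## 2 Irrelevant natural extension

Consider a directed acyclic graph with a set $G$ of $n$ nodes. A node $s$ has parents $P(s)$, descendants $D(s)$ and non-descendants $U(s):=G\setminus(\{s\}\cup D(s))$. It carries a variable $X_s$ with a finite state space $\mathscr X_s$. For each $x_{P(s)}$, we are given a *local credal set* $K(X_s|x_{P(s)})$: a non-empty closed convex set of mass functions on $\mathscr X_s$. For a credal set $K$, we let $\operatorname{cone}K:=\{\lambda k:\lambda\ge0,\ k\in K\}$.

For any real function $p$ on $\mathscr X_G$, any node $s$ and any $x_{U(s)}$, the corresponding *slice of $p$ at $s$* is the function on $\mathscr X_s$ given by
$$p_s[x_{U(s)}](z):=\sum_{z_{D(s)}}p(x_{U(s)},z,z_{D(s)}).$$
By Ref. [5, Theorem 6], a mass function $p$ belongs to the irrelevant natural extension if and only if
$$p_s[x_{U(s)}]\in\operatorname{cone}K(X_s|x_{P(s)})\quad\text{for all }s\text{ and }x_{U(s)}.\tag{1}$$
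The reader may take this as the definition. We call this credal set the *extension* of the network. Lower and upper probabilities are minima and maxima over it.

If the graph has no edges, the extension is the *independent natural extension* $\otimes_{s\in G}K(X_s)$. Eq. (1) then says that fixing all variables but one leaves an element of the cone of the remaining variable.

## 3 Perturbing the local models

We write $\|\cdot\|$ for the $\ell_1$-norm and $d(p,q):=\frac12\|p-q\|$ for the total variation distance. The distance between two credal sets is the associated Hausdorff distance. It bounds the difference between their lower, and between their upper, probabilities of any event.

An *$\varepsilon$-perturbation* of a network has the same graph and state spaces, and each of its local credal sets is within distance $\varepsilon$ of the original one.

The strong extension provides a benchmark. It is the convex hull of the Bayesian networks whose local mass functions are selected from the local credal sets. Replacing these selections by nearby ones, one node at a time, shows that an $\varepsilon$-perturbation moves it by at most $n\varepsilon$.

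## 4 A forest of binary variables

### 4.1 The lower bound

A *star* consists of a binary root with 40 binary children. For $\varepsilon\in[0,\frac12]$, let $F_m(\varepsilon)$ be the network of $m$ disjoint stars with the following local models.

- Every root has the probability interval $[\frac12-\varepsilon,\frac12+\varepsilon]$.
- Every child has the probability interval $[\frac1{28},\frac{27}{28}]$, for both values of its parent.

This network has $41m$ nodes and is an $\varepsilon$-perturbation of $F_m(0)$.

**Theorem 1.** *Let $c:=2^{-44}$ and $m\ge2^{43}$. There is an event $A$ whose lower and upper probability in $F_m(0)$ are both $\frac12$, and whose lower and upper probability in $F_m(\varepsilon)$ satisfy, for all $\varepsilon\in[0,\frac12]$,*
$$\underline P(A)\le\frac12-\frac{\min\{1,2^{cm}\varepsilon\}}{12},\qquad\overline P(A)\ge\frac12+\frac{\min\{1,2^{cm}\varepsilon\}}{12}.$$

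We have chosen the constants for ease of verification. The idea is to let the roots enforce an inconsistent system of parity equations. If they do so exactly, a certain signed measure has to vanish. If they are allowed an exponentially small error, it can have constant mass.

Several ingredients are borrowed. The equations are those of Tseitin [16], placed on an expander as in Ref. [17]. Restricting attention to small sets of vertices is Grigoriev's method for obtaining approximate solutions [6]. Replacing each unknown by a non-linear function of a few bits is a standard device in proof complexity; see in particular Ref. [15]. Spreading a value over several parties as a sum modulo two is familiar from Popescu–Rohrlich boxes [13]. Our contribution is to turn these ideas into a strictly positive mass function that meets every constraint up to an exponentially small relative error.

### 4.2 The event

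Let $N$ be the largest multiple of four such that $2^{40}N\le m$. Then $N\ge8$ and $N\ge2^{-41}m$, so
$$\tau:=(8/9)^N\le2^{-N/8}\le2^{-cm}.$$

For every even $N$, there is a 20-regular bipartite multigraph on $N$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{19}$ [11]. Fix one, with vertices $V$ and edges $E$. It is an auxiliary object, distinct from the graph of the network. Let $E(v)$ be the set of edges at $v$, and $\partial S$ the set of edges with exactly one end in $S\subseteq V$. The spectral bound $|\partial S|\ge(20-2\sqrt{19})|S|(N-|S|)/N$ of Ref. [1] gives
$$|\partial S|\ge2N\quad\text{whenever }N/4\le|S|\le3N/4.\tag{2}$$

Let $\mathscr Y:=\{0,1\}^2$, with addition modulo two, and let $\theta(y):=(-1)^{y_1y_2}$. For a tuple $a$ of elements of $\mathscr Y$, we write $\theta(a):=\prod_e\theta(a_e)$ and $\chi_a(y):=(-1)^{a\cdot y}$, where $a\cdot y$ is the scalar product of bit strings. We regard $\mathscr Y^{E(v)}$ as a subspace of $W:=\mathscr Y^E$ by padding with zeros.

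Choose a vertex $v_0$, and let $b_{v_0}:=-1$ and $b_v:=1$ for $v\ne v_0$. A *violation* is a pair $(v,a)$ with $v\in V$, $a\in\mathscr Y^{E(v)}$ and $\theta(a)=-b_v$. Every vertex occurs in some violation, and there are at most $2^{40}N\le m$ violations. Assign a violation $(v_j,a_j)$ to each star $j$, using every violation at least once.

We read the root of star $j$ as a sign $Q_j\in\{-1,1\}$ and its 40 children as an element $Y_j$ of $\mathscr Y^{E(v_j)}$. Define
$$w:=\sum_jY_j\in W,\qquad\sigma:=\prod_jQ_j\chi_{a_j}(Y_j),\qquad A:=\{\sigma\theta(w)=1\}.$$

**Lemma 2.** *For any choice of $v_0$, every element of the extension of $F_m(0)$ gives $A$ probability $\frac12$.*

### 4.3 An almost feasible mass function

List the elements of $\mathscr Y$ as $00,01,10,11$, and consider the following two functions on $\mathscr Y$:
$$\varphi:=(9,1,1,-1),\qquad\psi:=(6,4,4,-4).$$
Both have the sign pattern $\theta$, and $\|\varphi\|/\|\psi\|=2/3$. For $S\subseteq V$, let $b(S):=\prod_{v\in S}b_v$ and
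$$g_S(w):=\prod_{e\in\partial S}\varphi(w_e)\prod_{e\notin\partial S}\psi(w_e).$$
We combine these into four functions on $W$:
$$g:=\sum_{|S|\le N/4}b(S)g_S,\qquad\rho_0:=\sum_{|S|\le N/4}|g_S|,$$
$$\rho_1:=\sum_{|S|\in\{N/4,\,N/4+1\}}|g_S|,\qquad\rho:=2\rho_0+\rho_1/\tau.$$
The function $g$ is the approximate solution. Its error comes only from sets at the cut-off, and Eq. (2) makes their contribution so small that we can afford to magnify it by $1/\tau$ in $\rho$.

**Lemma 3.** *The vertex $v_0$ can be chosen such that:*

1. *$\rho>0$ and $|g|\le\rho/2$;*
2. *$\rho(w)\le9\rho(w')$ whenever $w$ and $w'$ differ on a single edge;*
3. *$\sum_w\theta(w)g(w)\ge\|\rho\|/6$;*
4. *for every violation $(v,a)$ and every $w\in W$,*
$$\Big|\sum_{y\in\mathscr Y^{E(v)}}\chi_a(y)g(w+y)\Big|\le\frac\tau2\sum_{y\in\mathscr Y^{E(v)}}\rho(w+y).$$

Theorem 1 is witnessed by the mass functions on the $41m$ variables that are given by
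$$p_\lambda\propto\rho(w)+\lambda\sigma g(w),\qquad\lambda\in[-1,1].\tag{3}$$

### 4.4 Consequences

The mass function $p_1$ satisfies the constraints of $F_m(0)$ exactly at the children, and up to a relative error $2^{-cm}$ at the roots. Nevertheless, it misstates the probability of $A$ by at least $\frac1{12}$. A feasibility tolerance in the linear programs of Ref. [5, Section 6] must therefore be exponentially small if it is to guarantee an accurate answer in all cases.

The discrepancy can be made almost total.

**Corollary 4.** *For every $\delta\in(0,1)$, there is a $c_\delta>0$ such that, for all sufficiently large $m$, some event has upper probability at most $\delta$ in $F_m(0)$ and at least $1-\delta$ in $F_m(2^{-c_\delta m})$.*

These events involve many variables. If we allow for probability zero, they can be turned into events about a single one: append $O(m)$ deterministic binary nodes, with at most two parents each, that compute the indicator. By Ref. [5, Proposition 7], the extension of the enlarged network marginalises to that of the forest.

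By regarding each star as one variable, we can also dispense with edges.

**Corollary 5.** *There is a finitely generated credal set $K$, with positive lower probability for every state, and there are credal sets $K_\varepsilon\supseteq K$ within distance $\varepsilon$ of $K$, such that for all $m\ge2^{43}$ and $\varepsilon\in[0,\frac12]$, the independent natural extensions of $m$ copies of $K$ and of $m$ copies of $K_\varepsilon$ are at distance at least $\min\{1,2^{cm}\varepsilon\}/12$.*

## 5 A matching upper bound

General determinant estimates for a linear program of exponential size give only a doubly exponential bound on its sensitivity. We do better by repairing the constraints one node at a time.

Fix mass functions $\pi_t(\cdot|x_{P(t)})$ for all $t$ and $x_{P(t)}$. Consider a node $s$ and, for each $x_{P(s)}$, two matrices $\Lambda$ and $B$ indexed by $\mathscr X_s$, such that $\Lambda$ is diagonal and every column of $\Lambda+B$ sums to one. For a real function $p$ on $\mathscr X_G$, let
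$$(R_sp)(x):=\Lambda(x_s,x_s)p(x)+\big(Bp_s[x_{U(s)}]\big)(x_s)\prod_{i\in D(s)}\pi_i(x_i|x_{P(i)}).$$

**Lemma 6.** *The slices of $R_sp$ have the following form.*

1. *At $s$, they are those of $p$, multiplied by $\Lambda+B$.*
2. *At a node $t$ with $s\in D(t)$, they are those of $p$.*
3. *At a node $t\in D(s)$, each is a linear combination of the corresponding slice of $p$ and of $\pi_t(\cdot|x_{P(t)})$.*
4. *At any other node $t$, each is a linear combination of slices of $p$ at $t$ with the same $x_{P(t)}$.*

*If $p$, $\Lambda$ and $B$ are non-negative, then so are all the coefficients.*

Call a credal set *solid* if it has non-empty interior in its probability simplex. Every credal set for a binary variable is either solid or a singleton. The next result requires neither positivity nor finitely generated models.

**Theorem 7.** *For every finite collection $\mathscr K$ of credal sets, there is a constant $C$ such that the following holds for every network with $n$ nodes and local models in $\mathscr K$, and for each of its $\varepsilon$-perturbations.*

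1. *Every element of the perturbed extension is within distance $C^n\varepsilon$ of the original extension.*
2. *If all members of $\mathscr K$ are solid or singletons, then every element of the original extension is within distance $Cn\varepsilon$ of the perturbed extension.*
3. *If all members of $\mathscr K$ are solid, then the two extensions are within distance $Cn\varepsilon$ of each other.*

For binary networks with local models in $\mathscr K$, the first two statements bound the distance between the extensions by $2^{O(n)}\varepsilon$. Theorem 1 attains this order with only two intervals in $\mathscr K$. The third statement shows that no such example exists for a fixed finite collection of intervals of positive width.

## 6 Case study of two unconnected variables

The second statement of Theorem 7 needs some restriction on the local models, even for two nodes. Call a credal set $K_1$ on $\mathscr X_1$ *stable* if
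$$K_1^i\to K_1\quad\text{implies}\quad K_1^i\otimes K_2\to K_1\otimes K_2$$
for every sequence of credal sets $K_1^i$ on $\mathscr X_1$ and every credal set $K_2$ on any finite space. Call $K_1$ a *simplex* if it is the convex hull of affinely independent mass functions.

**Theorem 8.** *A credal set is stable if and only if at least one of the following holds:*

- *(a) it is solid;*
- *(b) it is a simplex and every state has positive upper probability;*
- *(c) it is a simplex and contains every mass function in its affine hull.*

*For a simplex that is not stable, the failure occurs along a sequence of credal sets that give every state positive lower probability.*

This separates the two kinds of zero that Ref. [5] allows for. With at most three states, a credal set whose states all have positive upper probability is stable, whatever its lower probabilities. With a zero upper probability, the model of Ref. [5] need not be the limit of the positive models that approach it. From four states onwards, there is a second cause of instability: a flat quadrilateral is unstable even if all its elements are strictly positive.

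As an illustration, take two binary variables, and suppose that $K_1$ has two extreme points $v_1$ and $v_2$. Add two states of upper probability zero to $\mathscr X_1$, and perturb each $v_j$ by moving a fraction $\varepsilon>0$ of its mass to the $j$-th new state. Call the result $v_j^\varepsilon$. Every element of the perturbed independent natural extension has the form $v_1^\varepsilon(x_1)\mu_1(x_2)+v_2^\varepsilon(x_1)\mu_2(x_2)$. The constraints at the new states force $\mu_1,\mu_2\in\operatorname{cone}K_2$, so we obtain the strong extension. The additional extreme points found in Ref. [5, Theorem 12] are therefore lost under an arbitrarily small perturbation.

## 7 Summary and Conclusions

For binary networks with local models from a fixed finite collection, the irrelevant natural extension amplifies local errors by at most $2^{O(n)}$, and a forest of stars attains $2^{\Omega(n)}$. If the local models in the collection are solid, the amplification is linear. For larger state spaces, the independent natural extension can be discontinuous, and Theorem 8 identifies the marginals at which this happens.

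Our lower bound is asymptotic, and its constants are far too large to say anything about networks of practical size. We do not know the least number of children per star for which it holds, and in particular whether a single child suffices.

## Appendix: Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 2.** Consider any $a\in W$. Every edge has two ends, so $\prod_v\theta(a_{E(v)})=1$, whereas $\prod_vb_v=-1$. Hence $(v,a_{E(v)})$ is a violation for some $v$. Let $j$ be a star to which it is assigned.

In the product
$$\sigma\chi_a(w)=\prod_iQ_i\chi_{a_i}(Y_i)\chi_a(Y_i),$$
the two characters of $Y_j$ cancel. What remains is $Q_j$ times a function of the other stars. By Eq. (1) at the root of star $j$, its expectation is zero.

The characters $\chi_a$ span all real functions on $W$. Therefore $\sigma\theta(w)$ has expectation zero as well. ∎

**Proof of Lemma 3.** The first statement follows from $\rho_0>0$ and $|g|\le\rho_0$. The second holds for every $|g_S|$, and hence for their positive combination $\rho$.

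For the third, observe that
$$\theta g_S=|g_S|\quad\text{and}\quad\|g_S\|=18^{|E|}(2/3)^{|\partial S|}.$$
By Eq. (2),
$$\|\rho_1\|\le2^N18^{|E|}(2/3)^{2N}=\tau\|g_\emptyset\|\le\tau\|\rho_0\|,$$
so $\|\rho\|\le3\|\rho_0\|$. Furthermore,
$$\sum_{v\in V}\ \sum_{S\ni v,\ |S|\le N/4}\|g_S\|\le\frac N4\|\rho_0\|.$$
None of these quantities depends on $v_0$, so we can choose $v_0$ such that its inner sum is at most $\|\rho_0\|/4$. Since $b(S)=-1$ exactly when $v_0\in S$,
$$\sum_w\theta(w)g(w)=\sum_{|S|\le N/4}b(S)\|g_S\|\ge\frac12\|\rho_0\|\ge\frac16\|\rho\|.$$

For the fourth, define an operator $Z$ on functions on $\mathscr Y$ by
$$(Zf)(y):=\frac12\sum_{u\in\mathscr Y}\theta(u)f(y+u).$$
Direct calculation gives
$$Z\varphi=\psi,\qquad Z\psi=\varphi,\qquad\frac12\sum_{u\in\mathscr Y}\theta(u)\chi_a(u)=\theta(a)\quad\text{for all }a\in\mathscr Y.\tag{4}$$
Let $Z_v$ act on functions on $W$ by applying $Z$ to every coordinate in $E(v)$. Since $\partial(S\triangle\{v\})=\partial S\triangle E(v)$, the first two identities show that $b_vZ_v$ maps $b(S)g_S$ to $b(S\triangle\{v\})g_{S\triangle\{v\}}$. All terms away from the cut-off therefore cancel in
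$$g-b_vZ_vg=\sum_{|S|=N/4,\ v\notin S}\Big(b(S)g_S-b(S\cup\{v\})g_{S\cup\{v\}}\Big).$$
Consequently, $|g-b_vZ_vg|\le\rho_1\le\tau\rho$ pointwise.

Now fix a violation $(v,a)$ and some $w\in W$, and let $L(f):=\sum_{y\in\mathscr Y^{E(v)}}\chi_a(y)f(w+y)$. A change of variables and the third identity in Eq. (4) give
$$L(Z_vg)=\theta(a)L(g)=-b_vL(g).$$
Hence $2L(g)=L(g-b_vZ_vg)$, and the pointwise bound completes the proof. ∎

**Proof of Theorem 1.** Choose $v_0$ as in Lemma 3. Lemma 2 takes care of $F_m(0)$. By Lemma 3(1), Eq. (3) defines a strictly positive mass function. We check Eq. (1) for it.

*Children.* Flipping one child changes $w$ on a single edge, and may change $\sigma$. The right-hand side of Eq. (3) lies between $\rho(w)/2$ and $3\rho(w)/2$. By Lemma 3(2), the flip therefore changes $p_\lambda$ by a factor of at most 27. The probability of either value of the child, conditional on all other variables, lies in $[\frac1{28},\frac{27}{28}]$.

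*Roots.* Fix the values of all stars except $j$, and let $w'$ and $\sigma'$ be their contributions to $w$ and $\sigma$. The conditional expectation of $Q_j$ is
$$\lambda\sigma'\,\frac{\sum_y\chi_{a_j}(y)g(w'+y)}{\sum_y\rho(w'+y)},$$
where $y$ ranges over $\mathscr Y^{E(v_j)}$. By Lemma 3(4), its absolute value is at most $|\lambda|\tau/2$. The conditional probability of $Q_j=1$ is thus within $|\lambda|\tau/4$ of $\frac12$.

Since $\tau\le2^{-cm}$, it follows that $p_\lambda$ belongs to the extension of $F_m(\varepsilon)$ for $\lambda=\pm\min\{1,2^{cm}\varepsilon\}$.

*The event.* The linear map $(Y_j)_j\mapsto w$ is onto $W$, so its fibres have equal size. For fixed values of the children, half of the configurations of the roots give $\sigma=1$. The pair $(w,\sigma)$ therefore has the mass function $(\rho(w)+\lambda\sigma g(w))/(2\|\rho\|)$, and
$$p_\lambda(A)=\frac12+\lambda\,\frac{\sum_w\theta(w)g(w)}{2\|\rho\|}.$$
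By Lemma 3(3), the coefficient of $\lambda$ is at least $\frac1{12}$. ∎

**Proof of Corollary 4.** Let $k:=\lceil288\ln(1/\delta)\rceil$ and $c_\delta:=c/(2k)$. For large $m$, split the stars into $k$ groups, each of size at least $\max\{m/(2k),2^{43}\}$. Carry out the construction in each group, and let $\xi_i$ be the sign $\sigma\theta(w)$ of group $i$. Consider the event $\sum_i\xi_i\ge k/12$.

The proof of Lemma 2 remains valid if we multiply by any function of the other groups. Under every element of the extension of $F_m(0)$, the $\xi_i$ are therefore independent fair signs. By Hoeffding's inequality, the event has probability at most $e^{-k/288}\le\delta$.

The product of the mass functions $p_1$ of the groups satisfies Eq. (1) for $F_m(2^{-c_\delta m})$. Under this product, the $\xi_i$ are independent with means at least $\frac16$. The same inequality shows that the event fails with probability at most $e^{-k/288}\le\delta$. ∎

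**Proof of Corollary 5.** Let $K_\varepsilon$ be the extension of $F_1(\varepsilon)$, and let $K:=K_0$. This is a polytope, and its elements are strictly positive because the root is fair and flipping a child changes a probability by a factor of at most 27.

Given an element of $K_\varepsilon$, make its root fair and retain the conditional distributions of the children, using the uniform distribution if one is undefined. The result belongs to $K$ and is at distance at most $\varepsilon$.

Finally, Eq. (1) for the nodes of star $j$ says exactly that fixing all other stars leaves an element of $\operatorname{cone}K_\varepsilon$. The extension of $F_m(\varepsilon)$ is therefore the independent natural extension of $m$ copies of $K_\varepsilon$, and Theorem 1 applies. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 6.** The product of the $\pi_i$ sums to one over $x_{D(s)}$, which proves the first statement. Summing over $x_s$ as well shows that $R_s$ preserves the marginal on $U(s)$. If $s\in D(t)$, then $U(t)\cup\{t\}\subseteq U(s)$, and the second statement follows.

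In the remaining two cases, $\{s\}\cup P(s)\subseteq U(t)$. The first term of $R_sp$ therefore contributes $\Lambda(x_s,x_s)$ times the old slice, and we only need to consider the second term.

If $t\in D(s)$, summing over $x_{D(t)}$ removes the factors $\pi_i$ with $i\in D(t)$. The only remaining factor that depends on $x_t$ is $\pi_t(x_t|x_{P(t)})$. This proves the third statement.

In the last case, we also have $\{t\}\cup P(t)\subseteq U(s)$. Sum first over the variables in $D(s)\cap D(t)$, which removes their factors. The factors $\pi_i$ with $i\in D(s)\setminus D(t)$ depend neither on $x_t$ nor on $x_{D(t)}$. It remains to sum each $p_s[x_{U(s)}](z)$ over the variables in $D(t)\setminus D(s)$. As a function of $x_t$, the result is a sum of slices of $p$ at $t$: those in which $X_s=z$, the variables in $D(s)\setminus D(t)$ take arbitrary values, and the other variables in $U(t)$ agree with $x$. These all have the same $x_{P(t)}$.

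Every coefficient is a sum of products of entries of $\Lambda$, $B$, $p$ and the $\pi_i$, which proves the final claim. ∎

**Proof of Theorem 7.** We may assume that $\varepsilon>0$.

*First statement.* For each $K\in\mathscr K$, choose $\pi_K$ in its relative interior. Every element of $\operatorname{span}K$ vanishes outside the support of $\pi_K$. Also choose a linear projection $M_K$ onto $\operatorname{span}K$ that preserves the sum of the coordinates. One is obtained from any projection $M$ onto this span by letting $M_Kz:=Mz+(\sum z-\sum Mz)\pi_K$.

Since $\mathscr K$ is finite, there are $\gamma,\beta,r>0$ such that, for all $K\in\mathscr K$:

- $\|M_Kz-z\|\le\gamma\|z\|$ for all $z$;
- the non-zero values of $\pi_K$ are at least $\beta$;
- $\pi_K+z\in\operatorname{cone}K$ for all $z\in\operatorname{span}K$ with $\|z\|\le r$.

Use the $\pi_K$ as the local mass functions $\pi_t$. Let $\pi$ be the resulting Bayesian network and $\Omega$ its support.

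Consider any $p'$ in the perturbed extension, and define $e(p):=2\varepsilon+\|p-p'\|$. At any node, the $\ell_1$-distances from the slices of $p'$ to the original cones sum to at most $2\varepsilon$. For the slices of any real function $p$, they therefore sum to at most $e(p)$.

Under $p'$, each $X_s$ falls outside the support of $\pi_s(\cdot|X_{P(s)})$ with probability at most $\varepsilon$. Hence $p^0:=p'\,\mathbb I_\Omega$ satisfies $e(p^0)\le(n+2)\varepsilon$.

Starting from $p^0$, apply $R_s$ once for every node, with $\Lambda=I$ and $B=M_K-I$, where $K=K(X_s|x_{P(s)})$. We make three observations.

- By Lemma 6, $R_s$ puts the slices at $s$ in the spans of their credal sets, and later steps keep them there.
- Since $B$ vanishes on $\operatorname{cone}K$, we have $\|R_sp-p\|=\sum_{x_{U(s)}}\|Bp_s[x_{U(s)}]\|\le\gamma e(p)$. Thus $e(R_sp)\le(1+\gamma)e(p)$.
- If $p$ vanishes outside $\Omega$, then so does $R_sp$. Indeed, a non-zero slice has $\pi(x_{U(s)})>0$, its image under $B$ vanishes outside the support of $\pi_K$, and the descendants are weighted by the $\pi_i$.

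We arrive at a function $p^*$ that vanishes outside $\Omega$, has all its slices in the appropriate spans, and satisfies
$$e^*:=e(p^*)\le(1+\gamma)^n(n+2)\varepsilon.$$

Every non-zero slice of $p^*$ differs from an element of $\operatorname{cone}K$ by an element of $\operatorname{span}K$ of norm at most $e^*$. The corresponding slice of $\pi$ is $\pi(x_{U(s)})\pi_K$, with $\pi(x_{U(s)})\ge\beta^n$. With $u:=e^*/(r\beta^n)$, the function $q:=p^*+u\pi$ therefore satisfies Eq. (1). It is non-negative, because its slices at a leaf list all its values.

We have $\|q-p'\|\le e^*+u$. If $q\ne0$, then $q/\|q\|$ belongs to the original extension and $d(q/\|q\|,p')\le\|q-p'\|$. If $q=0$, then $e^*+u\ge1$. In both cases, $p'$ is within distance $e^*+u$ of the original extension, and this is at most $C^n\varepsilon$ for a suitable $C$.

*A transport argument.* Consider two networks on the same graph. Suppose that for each local set $K$ of the first and its counterpart $K'$ in the second, there are non-negative matrices $\Lambda$ and $B$ as in Lemma 6 such that
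$$(\Lambda+B)K\subseteq K'\quad\text{and}\quad\|k-\Lambda k\|\le\eta\ \text{ for all }k\in K.\tag{5}$$
Then every element of the first extension is within distance $n\eta$ of the second.

To see this, select the $\pi_t$ from the first network and apply the operators $R_s$ with parents before children. By Lemma 6, the nodes that have been treated have their slices in the cones of the second network, and the others in those of the first. At each step, $p$ and $R_sp$ are mass functions that both dominate the function $\Lambda(x_s,x_s)p(x)$, whose total mass is at least $1-\eta$. Hence $d(p,R_sp)\le\eta$.

*Second and third statements.* Let $K'$ be within distance $\varepsilon$ of $K\in\mathscr K$.

Suppose that $K$ is solid. Write $\underline P$ and $\underline P'$ for the lower expectations of $K$ and $K'$, and $\operatorname{osc}f:=\max f-\min f$. Then $|\underline P(f)-\underline P'(f)|\le\varepsilon\operatorname{osc}f$. Moreover, there is an $r_0\in(0,1]$, depending only on $\mathscr K$, such that $\pi_K\cdot f\ge\underline P(f)+r_0\operatorname{osc}f$ for all $f$. We take $C\ge1/r_0$, so that we may assume $\varepsilon\le r_0$.

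Let $\eta:=\varepsilon/r_0$ and $\Lambda:=(1-\eta)I$, and let every column of $B$ be $\eta\pi_K$. For any mass function $k$,
$$\big((\Lambda+B)k\big)\cdot f\ge(1-\eta)\,k\cdot f+\eta\underline P(f)+\varepsilon\operatorname{osc}f.$$
The right-hand side is at least $\underline P'(f)$ if $k\in K$, and at least $\underline P(f)$ if $k\in K'$. Eq. (5) therefore holds in both directions, which proves the third statement.

Suppose instead that $K=\{k\}$, and choose $k'\in K'$ with $d(k,k')\le\varepsilon$. If $k'=k$, take $\Lambda=I$ and $B=0$. Otherwise, let
$$\Lambda(z,z):=\min\{1,k'(z)/k(z)\},\qquad B(x,z):=\big(1-\Lambda(z,z)\big)\frac{\max\{k'(x)-k(x),0\}}{d(k,k')},$$
with $\Lambda(z,z):=1$ if $k(z)=0$. The columns of $\Lambda+B$ sum to one, $(\Lambda+B)k=k'$, and $\|k-\Lambda k\|=d(k,k')\le\varepsilon$. So Eq. (5) holds from $K$ to $K'$. Together with the solid case, this proves the second statement. ∎

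### A.3 Proof for Section 6

**Proof of Theorem 8.** We view an element of $K_1\otimes K_2$ as a matrix of total mass one, with columns in $\operatorname{cone}K_1$ and rows in $\operatorname{cone}K_2$. If $K_1^i\to K_1$, every limit point of a sequence $p^i\in K_1^i\otimes K_2$ belongs to $K_1\otimes K_2$. By compactness, the extensions converge if and only if every $p\in K_1\otimes K_2$ is the limit of such a sequence.

If $K_1$ is a simplex, its vertices $v_1,\dots,v_k$ are linearly independent. Choose linear functionals $\ell_j$ that give the coordinates with respect to these vertices on $\operatorname{span}K_1$. Every $p\in K_1\otimes K_2$ can then be written uniquely as
$$p(x_1,x_2)=\sum_jv_j(x_1)\mu_j(x_2),\qquad\mu_j(x_2)=\ell_j\big(p(\cdot,x_2)\big)\ge0.\tag{6}$$
Each $\mu_j$ is a linear combination of rows of $p$, and hence belongs to $\operatorname{span}K_2$.

*Sufficiency.* Case (a) follows from the transport argument in Section A.2, with $\Lambda=I$ and $B=0$ at the second node.

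In cases (b) and (c), choose $v_j^i\in K_1^i$ converging to $v_j$, and obtain $p^i$ by substituting them in Eq. (6). These mass functions converge to $p$. Their columns lie in $\operatorname{cone}K_1^i$ and their rows in $\operatorname{span}K_2$. It remains to place the rows in $\operatorname{cone}K_2$.

In case (c), each $\ell_j$ is non-negative on the non-negative elements of $\operatorname{span}K_1$. By Farkas's lemma, it coincides on this span with a non-negative combination of coordinate evaluations. Hence $\mu_j\in\operatorname{cone}K_2$, and the rows of $p^i$ lie in this cone too.

In case (b), choose $\pi_1$ and $\pi_2$ in the relative interiors of $K_1$ and $K_2$, so that $\pi_1>0$. It suffices to approximate the elements $(1-t)p+t\pi_1\pi_2$ with $0<t\le1$, since these are dense. All their rows lie in the relative interior of $\operatorname{cone}K_2$, so the rows of the approximations eventually lie in this cone.

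*Necessity, for a simplex.* If (b) and (c) both fail, some state $x_0$ has upper probability zero, and some mass function $z\in\operatorname{span}K_1$ lies outside $K_1$. After relabelling, $\ell_1(z)<0$.

Let $K_2$ consist of the mass functions $q$ on $\{0,1\}$ with $q(0)\le q(1)\le2q(0)$. Choose $\pi_1$ in the relative interior of $K_1$, and $t>0$ so small that $\pi_1+tz\in\operatorname{cone}K_1$ and $tz\le\pi_1$. Normalising the matrix with columns $\pi_1$ and $\pi_1+tz$ gives an element $p$ of $K_1\otimes K_2$ for which $\mu_1(1)<\mu_1(0)$.

Let $u$ be the uniform mass function on $\mathscr X_1$. For small $\varepsilon>0$, let $K_1^\varepsilon$ be the convex hull of the strictly positive mass functions
$$v_1^\varepsilon:=(1-\varepsilon-\varepsilon^2)v_1+\varepsilon\mathbb I_{\{x_0\}}+\varepsilon^2u,\qquad v_j^\varepsilon:=(1-\varepsilon^2)v_j+\varepsilon^2u\quad(j>1).$$
Any $p^\varepsilon\in K_1^\varepsilon\otimes K_2$ can be written as $\sum_jv_j^\varepsilon\mu_j^\varepsilon$, with non-negative $\mu_j^\varepsilon$ of combined mass one. Its row at $x_0$ is $\varepsilon\mu_1^\varepsilon+O(\varepsilon^2)$, so $\mu_1^\varepsilon(0)\le\mu_1^\varepsilon(1)+O(\varepsilon)$. If $p^\varepsilon\to p$ along a sequence $\varepsilon\to0$, uniqueness in Eq. (6) gives $\mu_1^\varepsilon\to\mu_1$. Then $\mu_1(0)\le\mu_1(1)$, a contradiction.

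*Necessity, for a set that is neither solid nor a simplex.* The extreme points of $K_1$ are now affinely dependent. There are therefore distinct extreme points $v_1,\dots,v_k$ and non-zero numbers $\alpha_j$ such that $\sum_j\alpha_jv_j=0$ and $\sum_j|\alpha_j|=1$. Let $K_2$ consist of the mass functions $q$ on $\{1,\dots,k\}$ with $\sum_j\operatorname{sgn}(\alpha_j)q(j)=0$. The matrix $p$ with columns $|\alpha_j|v_j$ belongs to $K_1\otimes K_2$.

Since $K_1$ is not solid, there are a state $x_0$ and a linear functional $\ell$ that vanishes on $K_1$ and has $\ell(\mathbb I_{\{x_0\}})=1$. Choose a continuous $f\colon K_1\to[0,1]$ with $f(v_1)=1$ and $f(v_j)=0$ for $j>1$. Let $K_1^\varepsilon$ be the convex hull of the points
$$h_\varepsilon(v):=(1-\varepsilon f(v))v+\varepsilon f(v)\mathbb I_{\{x_0\}},\qquad v\in K_1.$$
This is a credal set within distance $\varepsilon$ of $K_1$.

Suppose that $p^\varepsilon\in K_1^\varepsilon\otimes K_2$ converges to $p$ along a sequence $\varepsilon\to0$. Its $j$-th column equals $\int h_\varepsilon\,d\nu_j^\varepsilon$ for a non-negative measure $\nu_j^\varepsilon$ on $K_1$ of mass at most one. Along a subsequence, these measures converge weakly to measures $\nu_j$ with $\int v\,d\nu_j(v)=|\alpha_j|v_j$. Because $v_j$ is extreme, $\nu_j$ is the point mass at $v_j$ with weight $|\alpha_j|$.

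The constraints on the rows imply that $\sum_j\operatorname{sgn}(\alpha_j)p^\varepsilon(\cdot,j)=0$. Applying $\ell$ and dividing by $\varepsilon$ gives
$$\sum_j\operatorname{sgn}(\alpha_j)\int f\,d\nu_j^\varepsilon=0.$$
In the limit, this reads $\alpha_1=0$, a contradiction. ∎
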